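\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\operatorname{sg}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Random Sharding Does Not Remove the Inconsistency Bias\\ of Large-batch Decentralized Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-batch decentralized training is limited by the inconsistency bias, an error floor caused by differences between the local datasets. DecentLaM (Yuan et al., 2021) makes this floor independent of the momentum, and its analysis covers the worst assignment of data to nodes. In a data center, however, the dataset is split at random, and the local gradients nearly agree at any fixed model. One may therefore expect a much smaller bias.

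We determine how much smaller it is. With $N$ samples on a ring, random sharding divides the worst-case bias by $N$ for strongly-convex losses. For smooth non-convex losses with $d$ parameters it divides the bias by only $N/d$, and it gains nothing once $d\ge N$. The lower bound is a dataset on which DecentLaM records the sharding in its own parameters and then moves to a model at which the shards disagree. The time this takes is logarithmic in $N$, which is optimal. Our upper and lower bounds match up to one logarithm on vertex-transitive topologies, for every momentum coefficient. We also show that redrawing the shards periodically restores the strongly-convex bias in every dimension.
\end{abstract}

\section{Introduction}

Decentralized SGD replaces the global average of Parallel SGD by an average over neighbors \cite{lian}. It saves communication, but with a constant learning rate $\gamma$ it keeps an error even when all gradients are exact. Yuan et al.\ \cite{decentlam} call this error the \emph{inconsistency bias} and identify it as the main obstacle in large-batch training. Their algorithm DecentLaM has bias
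\begin{equation}\label{eq:source}
O\Big(\frac{\gamma^2L^2\hat b^2}{(1-\rho)^2}\Big)
\end{equation}
in the squared gradient norm. Here $L$ is the smoothness constant, $1-\rho$ is the spectral gap, and $\hat b^2$ bounds the variance of the local gradients across nodes at every model.

DecentLaM was designed for data centers, where one dataset is shuffled and cut into equal shards. There \eqref{eq:source} looks pessimistic for two reasons. If each shard has $m$ samples and the per-sample gradient variance is $\sigma^2$, the variance across nodes at a given model is about $\sigma^2/m$. Moreover, the factor $(1-\rho)^{-2}$ is attained only when the disagreement lies along the slow eigenvectors of the network, and a random disagreement is spread over all eigenvectors. On a ring of $n$ nodes these two effects suggest a gain of $N=nm$, the size of the whole dataset.

Both arguments concern a model chosen before the data are split, whereas the trained model depends on the split. This leads to two questions:
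\begin{itemize}
\item How far can \eqref{eq:source} be improved when the shards are random?
\item If training erodes the improvement, how quickly does it do so, and what prevents it?
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Shards} & \textbf{Strongly-convex} & \textbf{Non-convex}\\ \midrule
Arbitrary & $O(1)$ & $O(1)$\\
Random & $\Theta(1/N)$ & $\tilde\Theta(\min\{d/N,\,1\})$\\
\bottomrule
\end{tabular}
\caption{Worst-case inconsistency bias of DecentLaM on a ring, in units of $\gamma^2L^2\sigma^2/(1-\rho)^2$, for $N$ samples and $d$ parameters. The tilde hides one logarithm in the upper bound.}
\label{tab:intro}
\end{table}

Table~\ref{tab:intro} summarizes the answer to the first question on the ring. Our contributions are as follows.
\begin{itemize}
\item We prove a lower bound on the bias under random sharding that grows linearly with the dimension (Theorem~\ref{thm:lower}). For $d\ge N$ it equals the bound for adversarial shards up to an absolute constant. All nodes start from the same point, and the initial optimality gap is only $O(\sigma^2/L)$.
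\item We prove an upper bound that matches it up to one logarithm (Theorem~\ref{thm:upper}), and a tight dimension-free bound for strongly-convex losses (Proposition~\ref{prop:convex}). Both hold for every momentum $\beta\in[0,1)$, with a bias that does not depend on $\beta$.
\item When $\gamma L$ is of order $1-\rho$, the large bias appears within $O(\log N/(\gamma L))$ iterations and never goes away. We show that this time is optimal on the ring for $d\ge N$, and that redrawing the shards every $O(1/(\gamma L))$ iterations removes the dependence on $d$ (Theorem~\ref{thm:time}).
\end{itemize}

Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:setup} fixes the setting. Sec.~\ref{sec:convex} treats strongly-convex losses. Sec.~\ref{sec:lower} presents the hard dataset, and Sec.~\ref{sec:conv} the matching guarantees. Proofs are in the appendices.

\section{Related Works}\label{sec:related}

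\noindent\textbf{Inconsistency bias.} The constant-step bias of decentralized gradient descent was bounded in \cite{yuan16} for convex problems and in \cite{zeng,lian} for non-convex ones. An explicit expansion of it appears in \cite{versini}. The lower bounds in \cite{koloskova,yuan23} show that the dependence on heterogeneity and on the spectral gap is needed, but their instances prescribe which data each node holds. They do not apply after a random shuffle. Our upper bound uses the view of DecentLaM as momentum SGD on a penalized objective, which is due to \cite{decentlam}.

\medskip\noindent\textbf{Decentralized methods on similar data.} Neglia et al.\ \cite{neglia} explain why topology often matters less than worst-case bounds predict. Their analysis is for convex losses, and they estimate its parameters under a random partition of the dataset. This is the closest earlier work, and Proposition~\ref{prop:convex} follows the same reasoning. Richards and Rebeschini \cite{richards} exploit identically distributed local samples in least-squares regression. Refined non-convex rates are known under bounded neighborhood heterogeneity \cite{lebars} and under similarity of the local objectives \cite{liwai}. Those conditions are assumed at every model and are not derived from the sharding. The works \cite{vogels,takezawa} replace the spectral gap by the whole spectrum in the effect of gradient noise. We know of no earlier lower bound on the inconsistency bias under random sharding that grows with the dimension.

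\medskip\noindent\textbf{Overfitting and adaptivity.} Our construction borrows three ideas. Combining the signs of many weak correlations into one strong correlation is a standard attack in adaptive data analysis \cite{dwork,blum}. Exponentially many separated directions, and iterates that encode the training set, appear in generalization lower bounds for convex optimization \cite{feldman,amir,schliserman,livni}. Abbe et al.\ \cite{abbe} show that precise full-batch gradient descent can extract samples and compute with them. These works concern learning from a sample. In our problem the sample and the objective are fixed, and Parallel SGD does not depend on the sharding at all. The sharding must be read through partial averaging, and the resulting error is an optimization error. For the upper bounds we use a covering argument as in \cite{mei} and a stability argument as in \cite{hardt}.

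\section{DecentLaM with Random Shards}\label{sec:setup}

\noindent\textbf{Problem.} A dataset is a list of losses $\ell_1,\dots,\ell_N:\RR^d\to\RR$, where $N=nm$ and $n\ge2$. A \emph{random sharding} is a uniformly random partition of $[N]$ into sets $S_1,\dots,S_n$ of size $m$. The nodes solve
\[
\min_x\ f(x)=\frac1N\sum_{s=1}^N\ell_s(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i=\frac1m\sum_{s\in S_i}\ell_s .
\]
We write $i(s)$ for the node that holds sample $s$.

\medskip\noindent\textbf{Notation.} For an array $\vx$ with rows $x_1,\dots,x_n$, let $\bar x$ be the mean row and let $\Pi\vx$ have rows $x_i-\bar x$. Norms and inner products over nodes are normalized:
\[
|\vx|_p=\Big(\frac1n\sum_i\|x_i\|^p\Big)^{1/p},\qquad \langle\vx,\vx'\rangle=\frac1n\sum_ix_i^Tx_i' .
\]
The letters $c,C$ denote positive absolute constants, and $c_\beta,C_\beta$ denote positive constants that depend only on $\beta$. Their values may change from line to line.

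\medskip\noindent\textbf{DecentLaM.} Following \cite{decentlam}, we isolate the inconsistency bias by using full-batch gradients $g_i^{(k)}=\nabla f_i(x_i^{(k)})$. With weight matrix $W$ and momentum $\beta\in[0,1)$, the algorithm is
\begin{equation}\label{eq:alg}
\vx^{(k+1)}=W\big(\vx^{(k)}-\gamma\vg^{(k)}\big)+\beta\big(\vx^{(k)}-\vx^{(k-1)}\big).
\end{equation}
It starts from $\vx^{(-1)}=\vx^{(0)}=0$ unless we say otherwise. The case $\beta=0$ is decentralized SGD (DSGD).

\medskip\noindent\textbf{Assumptions.}

\noindent\textbf{A.1} Every $\ell_s$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

\noindent\textbf{A.2} $\|\nabla\ell_s(x)-\nabla f(x)\|\le\sigma$ for all $s$ and $x$.

\noindent\textbf{A.3} $W$ is symmetric with nonnegative entries, $W\one=\one$, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$ with $\rho:=\lambda_2\ge1/2$.

\smallskip
Assumption A.2 gives $\hat b\le\sigma$ in \eqref{eq:source} for every sharding. Positive definiteness is also assumed in the theorems of \cite{decentlam}, and $\rho\ge1/2$ excludes only very well connected networks.

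\medskip\noindent\textbf{Network quantities.} Put $K=W(I-W)^\dagger$. It vanishes on $\one$, and its other eigenvalues are $\kappa_j=\lambda_j/(1-\lambda_j)$. Our bounds involve
\[
\kappa=\kappa_2=\frac{\rho}{1-\rho}\ge1,\qquad \chi=\sum_{j\ge2}\kappa_j^2\in[\kappa^2,\,n\kappa^2].
\]
We call $W$ \emph{vertex-transitive} if the node permutations that preserve $W$ act transitively. Rings, tori, hypercubes and undirected exponential graphs with uniform lazy weights are examples. On the ring $\chi\asymp\kappa^2\asymp n^4$, and on the square torus $\chi\asymp\kappa^2\asymp n^2$. On the hypercube $\kappa\asymp\log n$ and $\chi\asymp n$.

\section{Random Sharding Reduces the Strongly-convex Bias}\label{sec:convex}

\noindent\textbf{Inconsistency bias: intuition.} A fixed point of \eqref{eq:alg} satisfies $(I-W)\vx=-\gamma W\vg$, that is,
\begin{equation}\label{eq:fixed}
\bar g=0,\qquad \Pi\vx=-\gamma K\vg .
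\end{equation}
Let $G(x)$ have rows $\nabla f_i(x)$ and define $h(x)=|KG(x)|_2$. By \eqref{eq:fixed}, the local models differ by about $\gamma h(\bar x)$. Every sharding has $h\le\kappa\sigma$. At a fixed $x$, a random sharding has $\EE h(x)^2\le2\sigma^2\chi/N$ (Lemma~\ref{lem:shard}).

\medskip\noindent\textbf{Inconsistency bias: magnitude.} For strongly-convex losses it suffices to evaluate $h$ at the minimizer $x^\star$ of $f$, which does not depend on the sharding.

\begin{proposition}\label{prop:convex}
Suppose A.1--A.3 hold, every $\ell_s$ is $\mu$-strongly convex, and $\gamma L\le\min\{1-\beta,(1-\rho)/2\}$. Then DecentLaM converges, and under random sharding its limit $\vx$ satisfies (proof in Appendix~\ref{app:convex})
\[
\EE\|\nabla f(\bar x)\|^2\le\frac{8\gamma^2L^2\sigma^2\chi}{N},\qquad
\EE\,\frac1n\sum_{i=1}^n\|x_i-x^\star\|^2\le\frac L\mu\cdot\frac{8\gamma^2\sigma^2\chi}{N}.
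\]
\end{proposition}

On the ring this is the full gain of $N$ suggested in the introduction.

\section{DecentLaM Recreates Data Inconsistency}\label{sec:lower}

For non-convex losses the gain shrinks in proportion to the dimension. This is our main result.

\begin{theorem}\label{thm:lower}
Let $W$ be vertex-transitive and satisfy A.3. Let $m,d\ge1$, $L,\sigma>0$, $\beta\in[0,1)$ and $0<\gamma L\le c_\beta(1-\rho)$. There is a dataset satisfying A.1 and A.2 with $\Delta\le C\sigma^2/L$ for which the following holds with probability at least $0.9$ over the sharding. For all $k\ge T_0$,
\begin{equation}\label{eq:lower}
\min\Big\{\|\nabla f(\bar x^{(k)})\|^2,\ L^2|\Pi\vx^{(k)}|_2^2\Big\}\ \ge\ c\,\gamma^2L^2\sigma^2\,\frac{\chi+\kappa^2\min\{d,N\}}{N},
\end{equation}
where
\[
T_0=\frac{C_\beta}{\gamma L}\Big(\log N+\log\frac{2\chi}{\kappa^2}\cdot\log\frac1{\gamma L\kappa}\Big).
\]
Without the term $\kappa^2\min\{d,N\}$, the bound holds for a dataset of $cL$-strongly convex losses. (Proof in Appendix~\ref{app:lower}.)
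\end{theorem}

The dataset may depend on $W$, $\gamma$ and $\beta$, but it is fixed before the sharding is drawn.

\begin{corollary}\label{cor:over}
If $d\ge N$, then on this dataset, with probability at least $0.9$,
\[
\|\nabla f(\bar x^{(k)})\|^2\ge\frac{c\,\gamma^2L^2\sigma^2}{(1-\rho)^2}\qquad\text{for all }k\ge T_0 .
\]
Hence \eqref{eq:source} with $\hat b=\sigma$ cannot be improved by more than a constant, however large the random shards are.
\end{corollary}

\begin{remark}
Replacing $\hat b^2$ in \eqref{eq:source} by its typical value $\sigma^2/m$ gives a false bound once $\min\{d,N\}\gg n$. The regime $d\ge N$ is common. The ResNet-50 experiments in \cite{decentlam} have about $25.5$ million parameters and $1.28$ million samples.
\end{remark}

\noindent\textbf{The hard dataset: intuition.} The model has four blocks of coordinates, which act in turn.
\begin{enumerate}
\item \emph{Probe.} The small initial inconsistency makes a coordinate $p_r$ differ between nodes. A short chain of coupled coordinates filters this difference so that it lies mostly along slow eigenvectors.
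\item \emph{Record.} The samples form $q$ groups. A coordinate $w_j$ starts on a hilltop, and the correlation between the probe and the labels of group $j$ decides on which side it falls.
\item \emph{Encode.} The $q$ recorded signs select a codeword, and a block $z$ moves in the direction of that codeword.
\item \emph{Release.} Near the codeword, the labels of each group are multiplied by the recorded sign and act on one coordinate $u$. The $q$ weak correlations now add up instead of cancelling.
\end{enumerate}
The third step keeps $\Delta$ small. By smoothness, a gradient can change by $\sigma$ only over a distance $\sigma/L$. Moving $q$ coordinates that far in the same way would require $\Delta$ of order $q\sigma^2/L$. A code places all $2^q$ patterns at mutual distance of order $\sigma/L$ in a ball whose radius has the same order.

\medskip\noindent\textbf{The hard dataset: definition.} We work in units in which $L$ and $\sigma$ are absolute constants. Fix the following scalar functions.
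\begin{itemize}
\item $\phi(u)=\frac12u^2+\frac12\max\{u,0\}^2$.
\item $V$ is even, $V(0)=0$, and $V'(t)=-\max\{0,\min\{t,8-t\}\}$ for $t\ge0$.
\item $\theta$ is smooth, odd and nondecreasing, equals $t$ on $[-1,1]$, and is constant on $[2,\infty)$.
\item $\psi$ is smooth and nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$. Put $\sg(t)=\psi(t)-\psi(-t)$.
\end{itemize}
Let $q=\lfloor\min\{d,N\}/20\rfloor$, $D=16q$ and $r=2+\lceil\log_4(\chi/\kappa^2)\rceil$. Let $H$ be the $r\times r$ tridiagonal matrix with diagonal entries $1$ and off-diagonal entries $-1/4$. Split $[N]$ into nonempty groups $J_1,\dots,J_q$ of size at most $2N/q$, and let $j(s)$ be the group of $s$. Choose a code $E:\{\pm1\}^q\to\{\pm1\}^D$ with
\begin{equation}\label{eq:code}
|E(\omega)^TE(\omega')|\le D/2\qquad\text{for }\omega\ne\omega'.
\end{equation}
Each sample has two labels $y_s,y_s'\in[-1,1]$. Let $\bar y'$ be the mean of the $y'_s$, and put
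\[
a_s(\omega)=y_s\omega_{j(s)}-\frac1N\sum_{s'}y_{s'}\omega_{j(s')}.
\]
Write the model as $x=(p/\sqrt D,\,w/\sqrt D,\,z/\sqrt D,\,u)$ with $p\in\RR^r$, $w\in\RR^q$, $z\in\RR^D$ and $u\in\RR$. The losses are
\begin{align}
\ell_s(x)={}&\frac1D\Big[\frac12p^THp-\sqrt\varepsilon\,(y_s'-\bar y')\,p_1\Big]&&\text{(probe)}\nonumber\\
&+\frac1D\Big[\sum_jV(w_j)-\varepsilon\,y_s\,\theta(p_r)\,\theta(w_{j(s)})\Big]&&\text{(record)}\nonumber\\
&+\frac1D\Big[\sum_lV(z_l)-\varepsilon\sum_\omega\Big(\prod_j\psi(\omega_jw_j)\Big)\sum_lE_l(\omega)\theta(z_l)\Big]&&\text{(encode)}\nonumber\\
&+\phi(u)-c_0\,\theta(u)\sum_\omega a_s(\omega)\,\psi\Big(\frac8D\sum_lE_l(\omega)\sg(z_l)-6\Big).&&\text{(release)}\label{eq:loss}
\end{align}
The labels, the absolute constant $c_0$ and the small parameter $\varepsilon$ are chosen in Appendix~\ref{app:lower}. That appendix uses a simpler dataset when $d$ is small.

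\section{Convergence Analysis under Random Sharding}\label{sec:conv}

\subsection{Fixed shards}

The next theorem shows that no dataset is much worse than \eqref{eq:loss}. It does not need vertex-transitivity.

\begin{theorem}\label{thm:upper}
Suppose A.1--A.3 hold and $\gamma L\le\min\{1-\beta,(1-\rho)/2\}$. Put $\Lambda=\log\big(2NT(1+L\Delta/\sigma^2)\big)$. Under random sharding, DecentLaM satisfies (proof in Appendix~\ref{app:upper})
\[
\frac1T\sum_{k=0}^{T-1}\EE\|\nabla f(\bar x^{(k)})\|^2\le
\underbrace{C\,\frac{\Delta+\gamma\kappa\sigma^2}{(1-\beta)\gamma T}}_{\text{vanishes with }T}
+\underbrace{C\,\gamma^2L^2\sigma^2\,\frac{\chi+\kappa^2\min\{d\Lambda,N\}}{N}}_{\text{inconsistency bias}} .
\]
\end{theorem}

In the setting of Theorem~\ref{thm:lower} and for $T\ge2T_0$, the bias term is tight up to the factor $\Lambda$. It is tight up to a constant if $d\ge N$ or $d\Lambda\le\chi/\kappa^2$. The first term depends on $\beta$ less favorably than in \cite{decentlam}, but the theorem covers every $\beta$, whereas the analysis there requires $\beta=O((1-\rho)^{3/2})$.

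\subsection{Short runs and redrawn shards}

Data-center training often reshuffles the dataset across nodes \cite{wang}. The next result shows that fixed shards are safe for a short time, and gives a reshuffling period that suffices for all time.

\begin{theorem}\label{thm:time}
Suppose A.1--A.3 hold and $\gamma L\le c_\beta(1-\rho)$. Then, in every dimension (proof in Appendix~\ref{app:time}):
\begin{enumerate}
\item[(i)] With one random sharding, $\EE|\Pi\vx^{(k)}|_2^2\le C_\beta\,e^{C_\beta\gamma Lk}\,\gamma^2\sigma^2\chi/N$ for all $k$.
\item[(ii)] If the sharding is redrawn independently every $\tau\le c_\beta/(\gamma L)$ iterations, then
\[
\frac1T\sum_{k=0}^{T-1}\EE\|\nabla f(\bar x^{(k)})\|^2\le C_\beta\Big(\frac\Delta{\gamma T}+\frac{\gamma^2L^2\sigma^2\chi}N\Big).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take a ring with $d\ge N$ and $N$ large. By part (i), the disagreement in \eqref{eq:lower} cannot appear before iteration $c_\beta\log N/(\gamma L)$. If $\gamma L\kappa\ge1/N$, Theorem~\ref{thm:lower} produces it by iteration $C_\beta\log N/(\gamma L)$. The order of $T_0$ is therefore optimal.
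\end{remark}

\subsection{Comparison with existing results}

Table~\ref{tab:compare} lists the bounds. Random sharding separates the strongly-convex and non-convex scenarios, whose biases have the same form in \cite{decentlam}. It also separates two measures of connectivity. The sum $\chi$ governs the bias for $d\lesssim\chi/\kappa^2$, and the spectral gap governs it for larger models.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Result} & \textbf{Losses} & \textbf{Shards} & \textbf{Bias}$/(\gamma^2L^2\sigma^2)$\\ \midrule
DSGD \cite{koloskova}, DecentLaM \cite{decentlam} & non-convex & arbitrary & $O(\kappa^2)$\\
Proposition~\ref{prop:convex}, Theorem~\ref{thm:lower} & strongly-convex & random & $\Theta(\chi/N)$\\
Theorem~\ref{thm:lower} & non-convex & random & $\Omega\big((\chi+\kappa^2\min\{d,N\})/N\big)$\\
Theorem~\ref{thm:upper} & non-convex & random & $O\big((\chi+\kappa^2\min\{d\Lambda,N\})/N\big)$\\
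Theorem~\ref{thm:time}, fixed $\beta$ & non-convex & redrawn & $O(\chi/N)$\\
\bottomrule
\end{tabular}
\caption{Inconsistency bias in the squared gradient norm under A.1--A.3. The lower bounds assume that $W$ is vertex-transitive.}
\label{tab:compare}
\end{table}

\section{Conclusion}

We determined, up to one logarithm, how far random sharding improves the inconsistency bias of DecentLaM. The improvement is large for strongly-convex losses and disappears in the worst case for overparameterized non-convex models. Periodic resharding restores it.

The lower bound uses a constructed dataset, exact gradients and a vertex-transitive topology. We do not claim that standard neural networks behave like \eqref{eq:loss}. It remains open whether mini-batch noise prevents the effect, and whether the factor $\Lambda$ in Theorem~\ref{thm:upper} is needed.

\appendix

\section{Preliminary}

\noindent\textbf{Concentration for permutations.} For a set $\mathcal A$ of permutations of $[N]$, let
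\[
d_T(\pi,\mathcal A)=\sup_{a\ge0,\ \|a\|\le1}\ \min_{\pi'\in\mathcal A}\ \sum_{t:\,\pi(t)\ne\pi'(t)}a_t .
\]
Talagrand \cite[Theorem~5.1]{talagrand} proved that $\EE\exp(d_T(\pi,\mathcal A)^2/16)\le1/\PP(\mathcal A)$ for uniform $\pi$.

\begin{lemma}[\sc Random Shards]\label{lem:shard}
Let $g_1,\dots,g_N$ be fixed vectors with sum zero and norms at most $\sigma$. Let $G$ have rows $G_i=\frac1m\sum_{s\in S_i}g_s$. Then $\frac1n\EE\|v^TG\|^2\le2\sigma^2/N$ for every Euclidean unit vector $v\perp\one$. Moreover, for $t\ge0$,
\[
\EE|KG|_2^2\le\frac{2\sigma^2\chi}N,\qquad \PP\Big(|KG|_2>\frac{\sigma(2\sqrt\chi+8\kappa t)}{\sqrt N}\Big)\le2e^{-t^2}.
\]
\end{lemma}
\begin{proof}
The rows are exchangeable and sum to zero, so $\EE\,GG^T=\frac n{n-1}\EE\|G_1\|^2\,\Pi$. Sampling without replacement gives $\EE\|G_1\|^2\le\sigma^2/m$. This proves the first claim, and summing over the eigenvectors of $K$ proves the second.

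Give each node $m$ slots, let slot $e$ belong to node $i_e$, and place sample $\pi(e)$ in slot $e$. Write $Y(\pi)=|KG|_2$. For a given $\pi$, choose $Z$ with $|Z|_2=1$ and
\[
Y(\pi)=\langle KZ,G\rangle=\frac1N\sum_e(KZ)_{i_e}^Tg_{\pi(e)}.
\]
For any $\pi'$, the difference $Y(\pi)-Y(\pi')$ is at most the sum of $2\sigma\|(KZ)_{i_e}\|/N$ over the slots where the two permutations differ. These weights have Euclidean norm at most $2\sigma\kappa/\sqrt N$. The set $\mathcal A=\{Y\le2\sigma\sqrt{\chi/N}\}$ has probability at least $1/2$, and
\[
Y(\pi)\le2\sigma\sqrt{\chi/N}+2\sigma\kappa\,d_T(\pi,\mathcal A)/\sqrt N .
\]
Talagrand's inequality gives $\PP(d_T>4t)\le2e^{-t^2}$.
\end{proof}

Since $K\one=0$, the lemma applies to $h(x)$ with $g_s=\nabla\ell_s(x)-\nabla f(x)$.

\medskip\noindent\textbf{Linear forms in uniform labels.} Let the $y_s$ be independent and uniform on $[-1,1]$. We call $\|a\|$ the \emph{size} of the linear form $X=\sum_sa_sy_s$. Expanding gives $\EE X^2\le\|a\|^2$ and $\EE X^4\le\|a\|^4$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ \cite{ball}, so for $a\ne0$,
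\begin{equation}\label{eq:ball}
\PP(|X|\le t\|a\|)\le\sqrt2\,t .
\end{equation}
Now take finitely many forms $X_j$ with sizes $n_j>0$. By \eqref{eq:ball} and Markov's inequality, the forms with $|X_j|\le tn_j$ carry more than half of $\sum_jn_j$ with probability at most $2\sqrt2\,t$. Hence
\begin{equation}\label{eq:l1}
\PP\Big(\sum_j|X_j|\ge c\sum_jn_j\Big)\ge0.99 .
\end{equation}

\section{Fundamental Supporting Lemmas}\label{app:lemmas}

This appendix studies \eqref{eq:alg} with general inputs $\vg^{(k)}$. Put $\eta=\gamma/(1-\beta)$ and $X_0=|\vx^{(0)}|_2+|\vx^{(-1)}|_2$. As in \cite{yu,decentlam}, we use the sequence
\begin{equation}\label{eq:t}
t^{(k)}=\bar x^{(k)}+\frac\beta{1-\beta}\big(\bar x^{(k)}-\bar x^{(k-1)}\big),\qquad\text{which satisfies}\qquad t^{(k+1)}=t^{(k)}-\eta\,\bar g^{(k)} .
\end{equation}
The array $\vx-t$ has rows $x_i-t$.

\begin{lemma}[\sc Consensus]\label{lem:cons}
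Under A.3,
\begin{align}
|\Pi\vx^{(k)}|_2&\le C_\beta e^{-c_\beta k/\kappa}X_0+C_\beta\gamma\sum_{j<k}e^{-c_\beta(k-j)/\kappa}|\Pi\vg^{(j)}|_2,\label{eq:cons}\\
|\vx^{(k)}-t^{(k)}|_2&\le C_\beta e^{-c_\beta k/\kappa}X_0+C_\beta\gamma\sum_{j<k}e^{-c_\beta(k-j)/\kappa}|\vg^{(j)}|_2.\label{eq:track}
\end{align}
\end{lemma}
\begin{proof}
Along an eigenvector with eigenvalue $\lambda\in[0,1)$, the unforced recursion is $b_{k+1}=(\lambda+\beta)b_k-\beta b_{k-1}$. Both characteristic roots lie in the open unit disc. Near $\lambda=1$ they are distinct and equal $1-\frac{1-\lambda}{1-\beta}+O((1-\lambda)^2)$ and $\beta+O(1-\lambda)$. Using compactness for the remaining $\lambda$, we get
\begin{equation}\label{eq:kernel}
|b_k|\le C_\beta e^{-c_\beta(1-\lambda)k}(|b_0|+|b_{-1}|).
\end{equation}
Since $1-\rho\ge1/(2\kappa)$, superposition gives \eqref{eq:cons}. The mean increment $\bar v^{(k)}=\bar x^{(k)}-\bar x^{(k-1)}$ obeys $\bar v^{(k+1)}=\beta\bar v^{(k)}-\gamma\bar g^{(k)}$. This bounds $t^{(k)}-\bar x^{(k)}$ and gives \eqref{eq:track}.
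\end{proof}

In the next two lemmas $\gamma\kappa$ is at most a small constant depending on $\beta$. Since $\kappa\ge1$, the rates $\gamma$ and $\eta$ are small too.

\begin{lemma}[\sc Contraction]\label{lem:contr}
Suppose $g_i^{(k)}=H_i^{(k)}x_i^{(k)}+e_i^{(k)}$, where each $H_i^{(k)}$ is symmetric with eigenvalues in $[1/2,3]$ and $|\ve^{(k)}|_2\le\epsilon$. Then $|\vx^{(k)}|_2\le C_\beta(X_0e^{-\gamma k/8}+\epsilon)$.
\end{lemma}
\begin{proof}
Put $b_k=X_0e^{-\gamma k/8}+\epsilon$, which we may assume positive. On any finite horizon, let $U$ and $U'$ be the maxima of $|\vx^{(k)}-t^{(k)}|_2/b_k$ and $\|t^{(k)}\|/b_k$. Since $b_j\le e^{\gamma(k-j)/8}b_k$ for $j\le k$, \eqref{eq:track} gives $U\le C_\beta+C_\beta\gamma\kappa(U+U')$. By \eqref{eq:t},
\[
\|t^{(k+1)}\|\le(1-\eta/2)\|t^{(k)}\|+\eta(3U+1)b_k,
\]
so $U'\le C_\beta(1+U)$. For small $\gamma\kappa$ these inequalities give $U+U'\le C_\beta$.
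\end{proof}

Let $\alpha>1$ solve $\alpha+\beta/\alpha=1+\beta+\gamma$. Equivalently $(\alpha-1)(\alpha-\beta)=\gamma\alpha$, so $\gamma\le\alpha-1\le\eta$. For a bounded sequence $\delta$, define the discounted average
\[
\mathcal D(\delta)=(1-\alpha^{-1})\sum_{k\ge0}\alpha^{-k}\delta_k .
\]
The next lemma says that a coordinate on the hilltop of $V$ falls to the side given by the discounted average of its forcing, and stays there.

\begin{lemma}[\sc Sign Recording]\label{lem:latch}
Run \eqref{eq:alg} from zero with scalar inputs $g_i^{(k)}=V'(x_i^{(k)})-e_i^{(k)}$, where $|e_i^{(k)}|\le1/20$. Let $\epsilon\le c_\beta/\sqrt n$, and let $\delta$ be a sequence with $|\delta_k|\le\epsilon$ and $\mathcal D(\delta)>0$. Suppose that $|\ve^{(k)}|_2\le\epsilon$ and $\bar e^{(k)}=\delta_k$ whenever all entries of $\vx^{(k)}$ lie in $[-1,1]$. Then $\bar x^{(k)}\ge-1/4$ for all $k$, and $\bar x^{(k)}\ge3$ for all $k\ge C_\beta\gamma^{-1}\log(1/\mathcal D(\delta))$.
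\end{lemma}
\begin{proof}
Since $V'$ is $1$-Lipschitz, $|\Pi\vg^{(k)}|_2\le|\Pi\vx^{(k)}|_2+|\ve^{(k)}|_2$. For small $\gamma\kappa$, \eqref{eq:cons} then gives
\begin{equation}\label{eq:small}
|\Pi\vx^{(k)}|_2\le\max_{j<k}|\ve^{(j)}|_2 .
\end{equation}
Let $k_0$ be the first time at which $|\bar x^{(k)}|\ge1/4$. By \eqref{eq:small} and induction, all entries have magnitude at most $1/4+\sqrt n\,\epsilon\le1$ before $k_0$. In that period $\bar x^{(k+1)}=(1+\beta+\gamma)\bar x^{(k)}-\beta\bar x^{(k-1)}+\gamma\delta_k$. Hence, for $k\le k_0$,
\[
\bar x^{(k)}=\frac\gamma{\alpha-\beta/\alpha}\sum_{j<k}\Big(\alpha^{k-j}-(\beta/\alpha)^{k-j}\Big)\delta_j,
\qquad\text{so}\qquad
\Big|\bar x^{(k)}-\frac{\alpha-\beta}{\alpha-\beta/\alpha}\,\alpha^k\,\mathcal D(\delta)\Big|\le C_\beta\epsilon .
\]
The last fraction lies in $[1/2,1]$. Therefore $k_0\le C\gamma^{-1}\log(1/\mathcal D(\delta))$ and $\bar x^{(k_0)}\ge1/4$.

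All inputs have magnitude at most $5$, so \eqref{eq:track} gives $|\vx^{(k)}-t^{(k)}|_2\le1/20$ at all times. Thus $t^{(k_0)}\ge1/5$ and $|\bar g^{(k)}-V'(t^{(k)})|\le1/10$. On $[1/5,5]$ we have $V'\le-1/5$, so there $t^{(k)}$ increases by at least $\eta/10$ per step. No step is longer than $5\eta\le1$. Hence $t^{(k)}\ge1/5$ from $k_0$ on, and $t^{(k)}\ge4$ from $k_0+C/\eta$ on.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We construct datasets that satisfy A.1 and A.2 with absolute constants $L_0,\sigma_0,\Delta_0$. The rescaling
\[
\ell(x)\ \mapsto\ \frac{\sigma^2L_0}{\sigma_0^2L}\,\ell\Big(\frac{\sigma_0L}{\sigma L_0}\,x\Big)
\]
gives the constants $L$, $\sigma$ and $C\sigma^2/L$. Running the rescaled problem with rate $\gamma$ is equivalent to running the original with rate $\gamma L/L_0$. We therefore drop $L$ and $\sigma$, and assume that $\gamma\kappa\le c_\beta$. Unused coordinates receive the loss $\frac12\|\cdot\|^2$ and stay at zero.

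Fix $c_0\in(0,1/4]$ with $2c_0\|\theta''\|_\infty\le1/2$ and $16c_0\|\theta\|_\infty\|\psi'\|_\infty^2\le1/40$. Draw all labels independently and uniformly from $[-1,1]$, independently of the sharding. We prove \eqref{eq:lower} with probability at least $0.9$ over labels and sharding together. By averaging, some fixed choice of labels then has the stated property.

\subsection{From inconsistent shards to a biased average}

\begin{lemma}\label{lem:release}
Let $A\in[-2,2]^n$ have mean zero, and suppose that $|KA|_1\ge cM$ and $|KA|_2\le CM$ for some $0<M\le\kappa$. Run \eqref{eq:alg} on the scalar losses $\phi(u)-c_0A_i\theta(u)$ from a state with $X_0\le C_\beta$. Then $|\bar u^{(k)}|$ and $|\Pi\vu^{(k)}|_2$ are at least $c\gamma M$ for all $k\ge C_\beta\gamma^{-1}\log(1/(\gamma M))$.
\end{lemma}
\begin{proof}
Each local derivative $g_i$ has slopes in $[1/2,3]$, and $g_i(-1)<0<g_i(1)$. So $\vu\mapsto W(\vu-\gamma\vg(\vu))$ maps $[-1,1]^n$ to itself and is a contraction in the maximum norm. Let $\vu$ be its fixed point. Since $\theta'=1$ on $[-1,1]$, \eqref{eq:fixed} becomes
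\[
\sum_i\phi'(u_i)=0,\qquad \Pi\vu=\gamma c_0KA-\gamma K\phi'(\vu).
\]
We have $|K\phi'(\vu)|_2\le2\kappa|\Pi\vu|_2$. Hence $|\Pi\vu|_2\le2\gamma c_0|KA|_2$, and
\[
|\Pi\vu|_1\ge\gamma c_0\big(|KA|_1-4\gamma\kappa|KA|_2\big)\ge c\gamma M .
\]
The first fixed-point equation says that the mean of $\max\{u_i,0\}$ equals $-\bar u$. It follows that $|\vu|_1=3|\bar u|$ and $|\Pi\vu|_1\le4|\bar u|$. This proves both bounds at the fixed point. Lemma~\ref{lem:contr}, applied to $\vu^{(k)}-\vu$ with $\epsilon=0$, transfers them to the iterates.
\end{proof}

\noindent\textbf{Strongly-convex dataset.} Take $\ell_s(u)=\phi(u)-c_0(y_s-\bar y)\theta(u)$, where $\bar y$ is the mean label. These losses are $\frac12$-strongly convex, and $f=\phi$. Let $A_i$ be the mean of $y_s-\bar y$ over $S_i$. By vertex-transitivity every diagonal entry of $K^2$ equals $\chi/n$. Given the sharding, each $(KA)_i$ is therefore a linear form of size $M=\sqrt{\chi/N}\in[\kappa/\sqrt N,\kappa]$.

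By \eqref{eq:l1} and Markov's inequality, Lemma~\ref{lem:release} applies with probability at least $0.98$. Since $|\phi'(u)|\ge|u|$, this proves the last sentence of the theorem. It also proves \eqref{eq:lower} when $\min\{d,N\}\le60\chi/\kappa^2$.

From now on assume $\min\{d,N\}>60\chi/\kappa^2$ and use the dataset \eqref{eq:loss}. Then $q\ge2\chi/\kappa^2$ and $r+1\le4\chi/\kappa^2$, so the number of coordinates is $r+17q+1\le d$. It suffices to reach the situation of Lemma~\ref{lem:release} with
\[
M=\kappa\sqrt{q/N}.
\]

\subsection{The probe and the good event}

Let $\xi_i$ be the mean of $y_s'-\bar y'$ over $S_i$. Let $\tilde\vp^{(k)}$ solve \eqref{eq:alg} from zero with inputs $H\tilde p_i-\xi_i(1,0,\dots,0)^T$. The eigenvalues $\nu_1,\dots,\nu_r$ of $H$ lie in $[1/2,3/2]$, so Lemma~\ref{lem:contr} gives $|\tilde\vp^{(k)}|_2\le C_\beta$. Applying $\mathcal D$ to the recursion shows that $\hat\vp=\mathcal D(\tilde\vp)$ solves
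\[
\big((1+\gamma)I-W\big)\hat\vp+\gamma W\hat\vp H=\gamma W\xi\,(1,0,\dots,0).
\]
Let $P\in\RR^n$ be the last column of $\hat\vp$. The $(1,r)$ entry of $(H+tI)^{-1}$ is $4^{1-r}/\prod_l(\nu_l+t)$. Solving along each eigenvector of $W$ gives $P=F\xi$, where $F$ is the function of $W$ that vanishes on $\one$ and has the other eigenvalues
\[
F_j=4^{1-r}\prod_{l=1}^r\frac{\gamma\kappa_j}{1+\gamma+(1+\nu_l)\gamma\kappa_j}\qquad(j\ge2).
\]
Put $\varsigma^2=\frac1N\sum_{j\ge2}F_j^2$. This number is deterministic, and $(\gamma\kappa/8)^r/\sqrt N\le\varsigma\le1$.

Comparing the products factor by factor gives $F_j\le(2\kappa_j/\kappa)^rF_2$. If $\kappa_j<\kappa/4$, it follows that $F_j^2/\kappa_j^2\le16\cdot4^{2-r}F_2^2\kappa_j^2/\kappa^4$. By the choice of $r$, these terms sum to at most $16F_2^2/\kappa^2$. Each of the other terms is at most $16F_j^2/\kappa^2$. Therefore
\[
\frac1N\sum_{j\ge2}\frac{F_j^2}{\kappa_j^2}\le\frac{32\,\varsigma^2}{\kappa^2}.
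\]

Let $Q=K^\dagger P$, so that $KQ=P$. Fix the sharding. By vertex-transitivity, each $P_i$ is a linear form in $y'$ of size $\varsigma$, and each $Q_i$ has size at most $6\varsigma/\kappa$. By \eqref{eq:l1}, by \eqref{eq:ball} with a union bound, and by Markov's inequality, each of the following holds with probability at least $0.99$:
\begin{equation}\label{eq:ev1}
|P|_1\ge c\varsigma,\qquad \min_i|P_i|\ge c\varsigma/n,\qquad |Q|_4\le C\varsigma/\kappa .
\end{equation}
Fix such a $y'$, and define linear forms in $y$ by
\[
B_j=\frac1N\sum_{s\in J_j}y_sP_{i(s)}\qquad(j\in[q]).
\]
By Cauchy--Schwarz, $B_j$ has size at least $\frac1N\sqrt{q/(2N)}\sum_{s\in J_j}|P_{i(s)}|$, so the sizes sum to at least $|P|_1\sqrt{q/(2N)}$. Each size is also at least $\min_i|P_i|/N$. By \eqref{eq:l1} and \eqref{eq:ball}, each of the following holds with probability at least $0.99$:
\begin{equation}\label{eq:ev2}
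\sum_j|B_j|\ge c\varsigma\sqrt{q/N},\qquad \min_j|B_j|\ge c\varsigma/N^3 .
\end{equation}
Finally let $A_i(\omega)$ be the mean of $a_s(\omega)$ over $S_i$. For fixed labels, apply Lemma~\ref{lem:shard} to each of the $2^q$ patterns with $t=C\sqrt q$. Since $\chi\le\kappa^2q$, with probability at least $0.99$,
\begin{equation}\label{eq:ev3}
\max_\omega|KA(\omega)|_2\le CM .
\end{equation}

The events \eqref{eq:ev1}--\eqref{eq:ev3} hold together with probability at least $0.94$, and we assume them from here on. Put $\omega^\star_j=\operatorname{sign}B_j$ and $A=A(\omega^\star)$. Since $P$ has mean zero, H\"older's inequality gives
\[
\sum_j|B_j|=\langle A,P\rangle=\langle KA,Q\rangle\le|KA|_1^{1/2}\,|KA|_2^{1/2}\,|Q|_4 .
\]
Substituting \eqref{eq:ev1}--\eqref{eq:ev3}, we obtain
\begin{equation}\label{eq:good}
|KA|_1\ge cM,\qquad |KA|_2\le CM .
\end{equation}

\subsection{The dataset satisfies the assumptions}

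Set $\varepsilon=c_\beta\varsigma^2/N^6$ with $c_\beta$ sufficiently small. It does not depend on the labels or the sharding, and
\begin{equation}\label{eq:eps}
\log(1/\varepsilon)\le C_\beta\big(\log N+r\log(1/(\gamma\kappa))\big).
\end{equation}
A code with property \eqref{eq:code} exists. Indeed, by Hoeffding's inequality a random code violates \eqref{eq:code} with probability at most $4^qe^{-D/8}<1$.

In the encode line, the terms for different $\omega$ have disjoint supports. Their sum, with its factor $\varepsilon$, has Hessian norm at most $C\varepsilon D^2\le C$, because $D\le N$.

The terms in the release line also have disjoint supports. A common point for $\omega\ne\omega'$ would give $\|E(\omega)+E(\omega')\|_1\ge7D/4$. But this norm equals $D+E(\omega)^TE(\omega')\le3D/2$. Moreover, as a function of $x$, the quantity $\frac1D\sum_lE_l(\omega)\sg(z_l)$ has gradient and Hessian of norm at most $C$.

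The factor $1/D$ in the first three lines of \eqref{eq:loss} cancels the scaling of the coordinates in the second derivatives. Hence every $\ell_s$ is $C$-smooth. The terms that depend on $s$ have gradients of norm at most $C$, which gives A.2. The term linear in $p_1$ averages to zero and $V\ge-16$, so $f(0)-\inf f\le C$. Since $\sum_sa_s(\omega)=0$, we also have
\begin{equation}\label{eq:du}
\partial_uf(x)=\phi'(u)\qquad\text{for all }x .
\end{equation}

\subsection{DecentLaM finds the pattern $\omega^\star$}

The blocks $p,w,z$ follow \eqref{eq:alg} with inputs equal to $D$ times the corresponding partial derivatives of $f_i$.

\medskip\noindent\textbf{Probe.} The input of $p_i$ is $Hp_i-\sqrt\varepsilon\,\xi_i(1,0,\dots,0)^T$ plus a term of norm at most $C\varepsilon$. By linearity and Lemma~\ref{lem:contr},
\begin{equation}\label{eq:probe}
|\vp^{(k)}-\sqrt\varepsilon\,\tilde\vp^{(k)}|_2\le C_\beta\varepsilon\qquad\text{for all }k .
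\end{equation}
In particular $|p_{i,r}^{(k)}|\le C_\beta\sqrt{n\varepsilon}\le1$, so $\theta(p_{i,r}^{(k)})=p_{i,r}^{(k)}$.

\medskip\noindent\textbf{Record.} Fix $j$. The scalars $\omega_j^\star w_{i,j}$ follow the recursion of Lemma~\ref{lem:latch} with $|e_i^{(k)}|\le C\varepsilon D$. When they all lie in $[-1,1]$, the encode line contributes nothing to their inputs, since $\psi'(\pm w_{i,j})=0$. At such times $|e_i^{(k)}|\le\varepsilon$, and $\bar e^{(k)}$ equals
\[
\delta_k=\frac{\varepsilon\,\omega_j^\star}N\sum_{s\in J_j}y_s\,p^{(k)}_{i(s),r}.
\]
We define $\delta_k$ by this formula for all $k$. By \eqref{eq:probe}, \eqref{eq:ev2} and the choice of $\varepsilon$,
\[
\mathcal D(\delta)\ge\varepsilon^{3/2}|B_j|-C_\beta\varepsilon^2\ge\varepsilon^2 .
\]
So Lemma~\ref{lem:latch} applies. By \eqref{eq:small}, every node stays within $C\sqrt n\,\varepsilon D\le1/4$ of the mean. Hence, for all $i$ and $j$,
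\begin{equation}\label{eq:record}
\omega_j^\star w_{i,j}^{(k)}\ge-\tfrac12\ \text{ for all }k,\qquad \omega_j^\star w_{i,j}^{(k)}\ge2\ \text{ for }k\ge k_1:=\lceil C_\beta\gamma^{-1}\log(1/\varepsilon)\rceil .
\end{equation}

\noindent\textbf{Encode.} By \eqref{eq:record}, only the term $\omega=\omega^\star$ of the encode line is ever active. Its weight $o_i^{(k)}=\prod_j\psi(\omega_j^\star w_{i,j}^{(k)})$ lies in $[0,1]$ and equals $1$ for $k\ge k_1$.

We claim that $z_i^{(k)}=\zeta_i^{(k)}E(\omega^\star)$ for some scalars $\zeta_i^{(k)}$. At points of this form, \eqref{eq:code} shows that only the term $\omega=\omega^\star$ of the release line can be active. Since $V'$ is odd while $\theta'$ and $\sg'$ are even, the input of $z_i$ is $(V'(\zeta_i)-e_i)E(\omega^\star)$, where
\[
e_i=\varepsilon\,o_i\,\theta'(\zeta_i)+8c_0A_i\,\theta(u_i)\,\psi'\big(8\sg(\zeta_i)-6\big)\sg'(\zeta_i).
\]
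The claim follows by induction. By the choice of $c_0$ we have $|e_i|\le1/20$, and $e_i=\varepsilon o_i$ when $|\zeta_i|\le1$. Apply Lemma~\ref{lem:latch} with $\delta_k=\varepsilon\bar o^{(k)}$, for which $\mathcal D(\delta)\ge\varepsilon\alpha^{-k_1}\ge\varepsilon^{C_\beta}$. It gives $\bar\zeta^{(k)}\ge3$ for all $k\ge k_2$, where $k_2\le C_\beta\gamma^{-1}\log(1/\varepsilon)$.

The term $e_i$ vanishes when $\zeta_i\ge2$. So for $k\ge k_2$ we have $|e_i|\le|\zeta_i-\bar\zeta|$, and the inputs satisfy $|\Pi\vg^{(k)}|_2\le2|\Pi\zeta^{(k)}|_2$. Earlier inputs are bounded by $5$. By \eqref{eq:cons} and the discrete Gronwall inequality,
\[
|\Pi\zeta^{(k)}|_2\le C_\beta\exp\big(-(c_\beta/\kappa-C_\beta\gamma)(k-k_2)\big).
\]
Since $\gamma\kappa$ is small, every $\zeta_i^{(k)}$ is at least $2$ for all $k\ge k_3:=k_2+\lceil C_\beta\kappa\log n\rceil$.

\medskip\noindent\textbf{Release.} At all times the input of $u_i$ is $\phi'(u_i)$ plus a bounded term, so $|\vu^{(k)}|_2\le C_\beta$ by Lemma~\ref{lem:contr}. From time $k_3$ on, the factor $\psi(\cdot)$ for $\omega^\star$ in the release line equals $1$ at every node. Thus $\vu$ runs \eqref{eq:alg} exactly on the losses $\phi(u)-c_0A_i\theta(u)$.

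By \eqref{eq:good}, Lemma~\ref{lem:release} applies. Together with \eqref{eq:du}, it shows that $\|\nabla f(\bar x^{(k)})\|$ and $|\Pi\vx^{(k)}|_2$ are at least $c\gamma M$ for all $k\ge k_3+C_\beta\gamma^{-1}\log(1/(\gamma M))$. This time is at most $T_0$, by \eqref{eq:eps} and the bounds $\kappa\le1/\gamma$ and $r\le C\log(2\chi/\kappa^2)$. Finally $M^2\ge c(\chi+\kappa^2\min\{d,N\})/N$, which proves \eqref{eq:lower}. \qed

\section{Convergence Analysis}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\noindent\textbf{Descent.} Put $\mathcal L=W^{-1}-I$. In the variables $\vx$, the penalized objective of \cite{decentlam} is
\[
\Phi(\vx)=\frac1n\sum_if_i(x_i)+\frac1{2\gamma}\langle\vx,\mathcal L\vx\rangle .
\]
We have $\mathcal L\succeq\Pi/\kappa$ and $\gamma L\kappa\le1/2$. With A.1 and A.2 this gives
\[
\Phi(\vx)\ge f(\bar x)-\sigma|\Pi\vx|_2+\frac{|\Pi\vx|_2^2}{4\gamma\kappa}\ge\inf f-\gamma\kappa\sigma^2 .
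\]
So $\Phi(0)-\inf\Phi\le\Delta':=\Delta+\gamma\kappa\sigma^2$.

Let $\vv^{(k)}=\vx^{(k)}-\vx^{(k-1)}$, $\vr^{(k)}=\vv^{(k+1)}-\beta\vv^{(k)}$ and $\Phi_k=\Phi(\vx^{(k)})$. Recursion \eqref{eq:alg} says that $(I+\mathcal L)\vr^{(k)}=-\gamma\nabla\Phi_k$, where $\nabla\Phi_k=\vg^{(k)}+\mathcal L\vx^{(k)}/\gamma$. Expanding the quadratic part of $\Phi$ exactly and using smoothness for the rest,
\begin{align*}
\gamma(\Phi_{k+1}-\Phi_k)&\le\gamma\langle\nabla\Phi_k,\vv^{(k+1)}\rangle+\tfrac12\langle\vv^{(k+1)},(\gamma LI+\mathcal L)\vv^{(k+1)}\rangle,\\
\gamma(\Phi_k-\Phi_{k-1})&\le\gamma\langle\nabla\Phi_k,\vv^{(k)}\rangle+\tfrac12\langle\vv^{(k)},(\gamma LI-\mathcal L)\vv^{(k)}\rangle .
\end{align*}
Add $\beta$ times the second line to the first. The right side becomes $-\langle\vv^{(k+1)},U\vv^{(k+1)}\rangle+\langle\vv^{(k)},U'\vv^{(k)}\rangle$, where
\[
U=\big(1-\tfrac{\gamma L}2\big)I+\tfrac12\mathcal L,\qquad U'=\big(\beta^2+\tfrac{\beta\gamma L}2\big)I+\big(\beta^2-\tfrac\beta2\big)\mathcal L .
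\]
We have $U-U'=(1+\beta)(1-\beta-\frac{\gamma L}2)I+(1-\beta)(\beta+\frac12)\mathcal L$. Thus both $U$ and $U-U'$ are at least $\frac{1-\beta}2I$. Summing over $k$ and using $\vv^{(0)}=0$,
\begin{equation}\label{eq:energy}
\sum_{k\ge1}|\vv^{(k)}|_2^2\le\frac{4\gamma\Delta'}{1-\beta},\qquad \sum_{k\ge0}|\vr^{(k)}|_2^2\le\frac{16\gamma\Delta'}{1-\beta}.
\end{equation}

\noindent\textbf{Consensus.} Since $\vr^{(k)}=-(I-W)\vx^{(k)}-\gamma W\vg^{(k)}$, we have
\[
\|\bar g^{(k)}\|\le|\vr^{(k)}|_2/\gamma,\qquad \Pi\vx^{(k)}=-\gamma K\vg^{(k)}-(I-W)^\dagger\vr^{(k)}.
\]
Smoothness gives $|K\vg^{(k)}|_2\le h(\bar x^{(k)})+\kappa L|\Pi\vx^{(k)}|_2$. Hence $|\Pi\vx^{(k)}|_2\le2\gamma h(\bar x^{(k)})+2|\vr^{(k)}|_2/(1-\rho)$, and
\begin{equation}\label{eq:grad}
\|\nabla f(\bar x^{(k)})\|\le\|\bar g^{(k)}\|+L|\Pi\vx^{(k)}|_2\le\frac2\gamma|\vr^{(k)}|_2+2\gamma L\,h(\bar x^{(k)}).
\end{equation}

\noindent\textbf{Covering.} By \eqref{eq:energy} and $\gamma L\le1-\beta$, every sharding has $\|\bar x^{(k)}\|\le R:=2\sqrt{T\Delta'/L}$ for $k\le T$. This ball has a net of mesh $\sigma/(L\sqrt N)$ with at most $e^{Cd\Lambda}$ points. The function $h$ is $\kappa L$-Lipschitz and is bounded by $\kappa\sigma$. Lemma~\ref{lem:shard} and a union bound over the net give
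\[
\EE\sup_{\|x\|\le R}h(x)^2\le C\sigma^2\,\frac{\chi+\kappa^2\min\{d\Lambda,N\}}N .
\]
Squaring \eqref{eq:grad}, averaging over $k$ and using \eqref{eq:energy} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:convex}}\label{app:convex}

By \eqref{eq:energy}, $\nabla\Phi_k\to0$. Since $\Phi$ is strongly convex, the iterates converge to its minimizer $\vx$, which satisfies \eqref{eq:fixed}. The array $\ve=\vg-G(x^\star)$ has mean zero, so
\[
\langle\ve,\vx-x^\star\rangle=\langle\ve,\Pi\vx\rangle\le|\ve|_2\,|\Pi\vx|_2 .
\]
The left side is at least $|\ve|_2^2/L$ by co-coercivity, and at least $\mu|\vx-x^\star|_2^2$ by strong convexity. Therefore $|\ve|_2\le L|\Pi\vx|_2$ and $|\vx-x^\star|_2^2\le(L/\mu)|\Pi\vx|_2^2$.

Now \eqref{eq:fixed} gives $|\Pi\vx|_2\le\gamma h(x^\star)+\gamma\kappa L|\Pi\vx|_2$, so $|\Pi\vx|_2\le2\gamma h(x^\star)$. Also $\|\nabla f(\bar x)\|\le L|\Pi\vx|_2$. Since $x^\star$ does not depend on the sharding, Lemma~\ref{lem:shard} gives both claims. \qed

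\subsection{Proof of Theorem \ref{thm:time}}\label{app:time}

Let $k_0=k_0(k)$ be the iteration at which the shards used at time $k$ were drawn. Let $\hat x^{(k)}$ be the iterate of the heavy-ball method on $f$ started from $(\bar x^{(k_0)},\bar x^{(k_0-1)})$. It is independent of those shards. Put
\[
D_k^2=\EE|\Pi\vx^{(k)}|_2^2,\qquad R_k^2=\EE\|\bar x^{(k)}-\hat x^{(k)}\|^2,\qquad B=\gamma\sigma\sqrt{\chi/N}.
\]
Split $\vg^{(k)}$ into $G(\hat x^{(k)})$ and a remainder whose root mean square is at most $L(D_k+R_k)$. By Lemma~\ref{lem:shard}, \eqref{eq:kernel} and Minkowski's inequality, the first part contributes at most $C_\beta\gamma\kappa_j\sigma/\sqrt N$ in root mean square along the $j$-th eigenvector. We sum the squares over $j$ and apply \eqref{eq:cons} to the remainder. We also subtract the recursions for $\bar x^{(k)}$ and $\hat x^{(k)}$. This gives
\[
D_k\le C_\beta B+C_\beta\gamma L\kappa\max_{j<k}(D_j+R_j),\qquad R_k\le\eta L\sum_{k_0\le j<k}(D_j+R_j).
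\]
Let $D_k^*$ and $R_k^*$ be the running maxima. For small $\gamma L\kappa$, the first inequality gives $D_k^*\le C_\beta B+R_k^*/2$.

(i) The second inequality now gives $R_k^*\le C_\beta\gamma L\sum_{j<k}(B+R_j^*)$. By Gronwall's inequality $B+R_k^*\le Be^{C_\beta\gamma Lk}$, and the claim follows.

(ii) If $\eta L\tau\le1/2$, the second inequality gives $R_k^*\le D_k^*$. Hence $D_k\le C_\beta B$ for all $k$. The mean increments satisfy $\gamma\bar g^{(k)}=\beta\bar v^{(k)}-\bar v^{(k+1)}$, and $\|\nabla f(\bar x^{(k)})-\bar g^{(k)}\|\le L|\Pi\vx^{(k)}|_2$. By smoothness,
\[
f(\bar x^{(k+1)})-f(\bar x^{(k)})\le\frac1\gamma\big(\beta\bar v^{(k)}-\bar v^{(k+1)}\big)^T\bar v^{(k+1)}+L|\Pi\vx^{(k)}|_2\,\|\bar v^{(k+1)}\|+\frac L2\|\bar v^{(k+1)}\|^2 .
\]
Summing and using Young's inequality gives $\sum_{k\le T}\EE\|\bar v^{(k)}\|^2\le C_\beta(\gamma\Delta+\gamma^2L^2B^2T)$. The claim follows from
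\[
\|\nabla f(\bar x^{(k)})\|\le\big(\|\bar v^{(k)}\|+\|\bar v^{(k+1)}\|\big)/\gamma+L|\Pi\vx^{(k)}|_2 .
\]
\qed

\end{document}
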